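# Perturbed finite-state machines can be learned from the prefixes of any single string in time $n^{O(\log\log n)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a smallest deterministic finite automaton (DFA) consistent with the labeled prefixes of one binary string is NP-hard, and predicting such labels is cryptographically hard. Known average-case learners avoid this by assuming that the string is random. We show that the string and the transitions can both be arbitrary, provided that the binary outputs of the states are then slightly perturbed. On a run of length $T$ of an $n$-state machine, our predictor has expected total error $\epsilon T+(n/\epsilon)^{O(1)}$ and uses time $(n/\epsilon)^{O(\log\log(n/\epsilon))}$ per step. It tolerates random noise and randomly missing labels. The $\log\log$ in the exponent is necessary if $\mathrm{NC}^1$ contains exponentially secure weak pseudorandom functions. For almost all transition functions, the time is polynomial. For machines without short cycles, we also find a consistent DFA of size sublinear in $T$ in polynomial time.

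## 1. Introduction

Passive learning of finite-state machines is intractable in the worst case. Computing a smallest DFA consistent with a labeled sample is NP-hard (Gold, 1978; Angluin, 1978), even approximately (Pitt and Warmuth, 1993; Chalermsook et al., 2014). Under cryptographic assumptions, predicting the labels is hard regardless of the form of the hypothesis (Kearns and Valiant, 1994). Dumitru et al. (2026) recently proved that the consistency problem is NP-complete even when the sample consists of all prefixes of one binary string. They proposed looking for efficient algorithms on well-behaved samples.

The closest positive result is due to Freund et al. (1997). They let the transition graph be arbitrary, label its states at random, and learn efficiently from the outputs along a walk. The walk itself must be random or semi-random. Cheng (2026) learns automata with random transitions in polynomial time from one label per word, again for uniformly random words. When the input distribution is arbitrary and only final labels are seen, even random automata are hard for statistical query algorithms (Angluin et al., 2010). Random state labels have also been studied for learners that choose their inputs (Angluin et al., 2009). For hidden Markov models, which have no input, there are algorithms for perturbed observations (Bhaskara et al., 2019) and general predictors whose cost is exponential in $1/\epsilon$ (Sharan et al., 2018).

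An observer of a running system neither chooses the input nor can expect it to be random. In this paper, we remove the randomness assumption on the input. An adversary picks the transitions, the outputs and the input string. The output of each state is then perturbed independently, for example by flipping it with probability $0.01$. This is a smoothed model in the sense of Spielman and Teng (2004). The learner watches one run and cannot reset the machine.

Our main result (Theorem 6) predicts this run with vanishing error from polynomially much data, in time $n^{O(\log\log n)}$ for any inverse polynomial error. It gives distribution-free learning from prefix-closed examples (Corollary 7), and it runs in polynomial time for almost all transition functions (Theorem 8). To our knowledge, it is the first passive learner with such guarantees for binary outputs, arbitrary transitions and arbitrary inputs.

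We also prove a matching lower bound under a cryptographic assumption (Theorem 10). Under that assumption, time $n^{\Omega(n)}$ is needed if the outputs are not perturbed, or if the adversary chooses which prefixes are labeled. Thus prefix-closure, which does not help in the worst case, is decisive in the smoothed model.

Our general algorithm returns a predictor rather than a DFA. We obtain a small consistent DFA only for machines without short cycles (Theorem 2).

## 2. Preliminaries

We fix an input alphabet $\Sigma$ of size $\sigma\ge2$, on which implicit constants may depend. We write $[i,j]$ for $\{i,\dots,j\}$ and $\log$ for the binary logarithm.

A *transition structure* is a triple $A=(Q,\delta,q_0)$ with $|Q|=n\ge2$, $\delta\colon Q\times\Sigma\to Q$ and $q_0\in Q$. An *output function* is a map $\theta\colon Q\to[0,1]$ to the real unit interval. On input $x=x_1\cdots x_T$, the machine visits the states $q_t=\delta(q_{t-1},x_t)$. At step $t$ it emits a bit $y_t$, which equals $1$ if and only if $U_t<\theta(q_t)$. Here the $U_t$ are independent and uniform in $(0,1)$. The pair $(x,y)$ is a *run*.

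We call $\theta$ *Boolean* if its values lie in $\{0,1\}$. The machine is then an ordinary Moore machine, or a DFA, and a run lists the labels of all nonempty prefixes of $x$.

A random output function is *$\eta$-perturbed*, for $0<\eta\le1/4$, if the values $\theta(q)$ are independent and each has variance at least $\eta$. Their distributions may differ and are unknown to the learner. **Throughout, $A$ and $x$ are arbitrary but are fixed before $\theta$ is drawn.**

Flipping each output of a DFA with probability $\gamma$ gives $\eta=\gamma(1-\gamma)$. If each observation is also corrupted independently with probability $\nu<1/2$, the variance is multiplied by $(1-2\nu)^2$. If each label is revealed only with probability $\pi$, replacing the missing labels by coin tosses multiplies the variance by $\pi^2$. Mealy machines with independently perturbed outputs are covered by regarding their transitions as states.

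**Problem 1 (Prediction).** A predictor is given $n$, $\eta$ and $\epsilon\in(0,1)$. At step $t$ it receives $x_t$, announces a number $0\le\hat y_t\le1$, and then receives $y_t$. Its *error* is $\sum_{t=1}^T(\hat y_t-\theta(q_t))^2$.

For Boolean $\theta$, the number of mistakes made by rounding $\hat y_t$ is at most four times the error.

A *walk on $[i,t]$* is a sequence of states $p_i,\dots,p_t$ with $p_j=\delta(p_{j-1},x_j)$ for $i<j\le t$. It is determined by $i$, $t$ and $p_i$. It is *true* if $p_i=q_i$, and *stray* if $p_t\ne q_t$. Since $\delta$ is deterministic, a stray walk satisfies $p_j\ne q_j$ for every $j\in[i,t]$.

We use Hoeffding's inequality in the following form. A sum of at most $K$ independent variables, each confined to an interval of length $1$, exceeds its mean by $\lambda$ or more with probability at most $e^{-2\lambda^2/K}$. The same bound holds for the lower tail.

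## 3. Learning DFAs without short cycles

This section treats the case where the recent past identifies the current state. The outputs are Boolean.

**Lemma 1.** Let $\theta$ be Boolean and $\eta$-perturbed, and suppose that the true walk on $[i,t]$ visits $k$ distinct states. A fixed stray walk on $[i,t]$ has the outputs $y_i,\dots,y_t$ with probability at most $e^{-\eta k/2}$.

*Proof.* The graph with edges $\{p_j,q_j\}$ has no loops and at least $k$ non-isolated vertices. Hence it has a spanning forest with at least $k/2$ edges. Reveal $\theta$ from the roots of this forest outwards. Each value of each $\theta(q)$ has probability at most $1-\eta$, so all the edges join equal outputs with probability at most $(1-\eta)^{k/2}$. ∎

The learner combines variable-length contexts (Rissanen, 1983) with the automaton of Aho and Corasick (1975). Let $z_t=(x_t,y_t)$, let $z_0$ be a special marker, and put $z=z_0\cdots z_T$. Call a string *decisive* if no two of its occurrences in $z$ are followed by the same input letter with different outputs. The *context* of $t$ is the shortest nonempty decisive suffix of $z_0\cdots z_t$. It exists because the marker occurs only once. Let $W$ consist of all prefixes of contexts and all single symbols.

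**Theorem 2.** Let $\theta$ be Boolean and $\eta$-perturbed, and let $T\ge2$. Suppose that $A$ has no cycle shorter than $g=\lceil(2/\eta)\ln(100nT)\rceil$. A polynomial-time algorithm finds a DFA consistent with the run which, with probability at least $0.9$, has $O(g\,n\,T^{1-\alpha})$ states, where $\alpha=\eta/(4\ln\sigma)$.

*Proof.* Let $h_t$ be the longest suffix of $z_0\cdots z_t$ in $W$. It ends with the context of $t$, so it is decisive. Since $W$ is prefix-closed, $h_{t+1}$ is the longest suffix of $h_tz_{t+1}$ in $W$. Thus $(h_t,x_{t+1})$ determines $y_{t+1}$ and $h_{t+1}$. Take the strings $h_t$ as states, give each the output in its last symbol, and define unused transitions arbitrarily. This DFA is consistent with the run.

Let $k\le g$ and $t\ge k$. Suppose that no stray walk on $[t-k+1,t]$ has the observed outputs. Then every occurrence of $z_{t-k+1}\cdots z_t$ ends in the state $q_t$, so this string is decisive. The true walk on this interval has $k$ distinct states. By Lemma 1, the context of $t$ is therefore longer than $k$ with probability at most $ne^{-\eta k/2}$. For $t<k$, it is never longer than $k$.

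Taking $k=g$ shows that, with probability at least $0.99$, all contexts have length at most $g$. Now take $k=\lceil\frac12\log_\sigma T\rceil\le g$. The expected number of contexts longer than $k$ is at most $nT^{1-\alpha}$. A factor of $z$ without the marker is determined by its input letters and the preceding state, so only $O(n\sigma^k)=O(n\sqrt T)$ factors have length at most $k$. Markov's inequality gives the bound on $|W|$. ∎

## 4. Learning arbitrary machines from the prefixes of a single string

Short cycles defeat the preceding argument. The input may keep the machine among a few states for a long time. A window of logarithmic length then contains few independent outputs, while a longer window may never occur twice.

We therefore measure a window by its number of distinct states. We describe it by the graph that it traverses and by one observed bit per state. Only polynomially many of these descriptions are correct ones, and the learner competes with all of them without knowing which they are.

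### 4.1. Skeletons of walks

A *skeleton* is a rooted partial deterministic transition graph in which every state is reachable from the root. The skeleton of a path in $A$ consists of the states and transitions that the path uses, rooted at its first state. Paths may repeat states, and we call their skeletons the *skeletons of $A$*.

**Lemma 3.** There are at most $n2^{\sigma K}$ skeletons of $A$ with exactly $K$ states.

*Proof.* Specify the root and run a breadth-first search. At each state reached, $\sigma$ bits specify which outgoing transitions belong to the skeleton. ∎

Put $\xi(s)=\theta(s)-\mathbb E\,\theta(s)$. For a set $S$ of $K$ states, a vector $b\in\{0,1\}^S$ *passes* if
$$\sum_{s\in S}\xi(s)\,b_s\ \ge\ \eta K/2 .$$
For a walk whose set of states is $S$, let $\tau(s)$ be the time of its first visit to $s$. The walk *passes* if the vector $(y_{\tau(s)})_{s\in S}$ does. This test appears only in the analysis.

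**Lemma 4.** Fix a walk on $[i,t]$, with $i\ge1$, that has exactly $K$ distinct states. If it is true, it fails to pass with probability at most $e^{-\eta^2K/2}$. If it is stray, it passes with probability at most $3e^{-\eta^2K/18}$.

*Proof.* Each term $\xi(s)y_{\tau(s)}$ lies between $-\mathbb E\,\theta(s)$ and $1-\mathbb E\,\theta(s)$.

For a true walk, this term depends only on $\theta(s)$ and $U_{\tau(s)}$. The terms are therefore independent, and each has mean $\mathbb E[\xi(s)\theta(s)]=\operatorname{Var}\theta(s)\ge\eta$. Hoeffding's inequality gives the first claim.

For a stray walk, $q_{\tau(s)}\ne s$ for every $s\in S$. Join $s$ to $q_{\tau(s)}$ whenever the latter belongs to $S$. This graph has no loops, and each of its subgraphs has at most as many edges as vertices. Hence it has a proper $3$-coloring.

Let $J$ be a color class. The bits $y_{\tau(s)}$ for $s\in J$ are determined by the variables $U_j$ and the values of $\theta$ outside $J$. Conditioned on these, the terms with $s\in J$ are independent and have mean zero. Their sum reaches $\eta K/6$ with probability at most $e^{-\eta^2K/18}$. If the walk passes, this happens for at least one of the three classes. ∎

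### 4.2. The predictor

We use experts that may abstain (Freund, Schapire, Singer and Warmuth, 1997), with the weight update of Cesa-Bianchi et al. (2007). Each expert $e$ has a fixed prediction $0\le u_e\le1$. Whether it is *awake* at step $t$ is determined before $y_t$ is revealed.

The following procedure runs for $T_0$ steps. All weights start at $1$. At step $t$, let $\hat y_t$ be the weighted mean of the predictions of the awake experts, rounded down to a multiple of $1/T_0$. If no expert is awake, let $\hat y_t=0$. After seeing $y_t$, multiply the weight of each awake expert $e$ by $1+g_{e,t}/2$, where
$$g_{e,t}=(\hat y_t-y_t)(\hat y_t-u_e).$$

**Lemma 5.** If there are $E$ experts, then every expert $e$ satisfies
$$\sum_{t:\ e\text{ awake}}\big((\hat y_t-y_t)^2-(u_e-y_t)^2\big)\ \le\ 4\ln(2E).$$

*Proof.* The weighted mean of $g_{e,t}$ over the awake experts is at most $1/T_0$. So the total weight never exceeds $E(1+1/(2T_0))^{T_0}\le2E$. Write $g=g_{e,t}$, and note that $|g|\le|\hat y_t-u_e|\le1$. The summand equals
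$$2g-(\hat y_t-u_e)^2\ \le\ 2g-g^2\ \le\ 4\ln(1+g/2),$$
because $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$. The sum is thus at most four times the natural logarithm of the final weight of $e$. ∎

For a sufficiently large constant $C$, set
$$K=\Big\lceil C\eta^{-2}\ln\frac n{\epsilon\eta}\Big\rceil,\qquad \ell=\lceil K^3/\epsilon\rceil,\qquad T_0=\ell\,2^{(\sigma+3)K}.$$
The predictor starts afresh every $T_0$ steps. We describe one such *epoch*, number its steps $1,\dots,T_0$, and divide it into consecutive *blocks* of length $\ell$.

Let $\mathcal S$ be a list of skeletons with at most $K$ states that contains an isomorphic copy of every skeleton of $A$ with at most $K$ states. Without knowing $A$, we can list all skeletons of this size, which gives $|\mathcal S|=K^{O(K)}$. Below, $P$ ranges over $\mathcal S$, $j$ over the states of $P$, and the prediction $u$ over the multiples of $2^{-K}$ between $0$ and $1$.

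* A *global expert* is a tuple $(P,j,a,b,u)$, where $P$ has exactly $K$ states, $a\in\Sigma$, and $b$ assigns a bit to each state of $P$. It is awake at step $t$ if $x_t=a$ and the following holds for some $i\in[\max(1,t-\ell),t-1]$. When started at its root at time $i$, the skeleton $P$ can read $x_{i+1}\cdots x_{t-1}$, uses all its transitions, and ends in $j$. Moreover, for each state $s$ of $P$, the output observed at the time of the first visit to $s$ is $b_s$.

* A *local expert* is a tuple $(P,j,h,u)$ with $h\in[1,T_0]$. Let $i$ be the first step of the block containing $h$. The expert is awake at step $t$ if $t\in[i,h]$ and $x_{i+1}\cdots x_t$ leads from the root of $P$ to $j$.

The number of experts is $E\le|\mathcal S|K(2^K+1)(\sigma2^K+T_0)$. For large $C$ we have
$$n\ell\,e^{-\eta^2K/18}\le\epsilon/12,\qquad \sigma K\le2^K,\qquad 4\ln(2E)\le K^2/8. \tag{1}$$
The first inequality gives $n\ell\le\epsilon2^K/12$. It follows that $T_0=2^{O(K)}$ and $\ln E=O(K\log K)$, which justifies the third.

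**Theorem 6.** For every $n$-state transition structure, every input string of any length $T$, and every $\eta$-perturbed output function, the predictor has expected error at most $\epsilon T+2^{O(K)}$. It uses time $|\mathcal S|\,2^{O(K)}=K^{O(K)}$ per step. In particular, for constant $\eta$, the expected error and the time per step are
$$\epsilon T+(n/\epsilon)^{O(1)}\qquad\text{and}\qquad(n/\epsilon)^{O(\log\log(n/\epsilon))}.$$

*Proof.* There are $|\mathcal S|2^{O(K)}$ experts. Testing whether one is awake takes time polynomial in $\ell$, and its weight has $T_0^{O(1)}$ bits. This gives the time bound. For the error bound, extend $x$ to fill the last epoch. It suffices to show that each epoch has expected error at most $\epsilon T_0$.

Call a step $t$ *fast* if the true walk on $[\max(1,t-\ell),t-1]$ has at least $K$ distinct states, and *slow* otherwise. Step $1$ is slow. This classification does not depend on $\theta$. For each skeleton of $A$ with at most $K$ states, fix an isomorphism onto a member of $\mathcal S$. We now select an indexed family of experts that depends on $\theta$ but not on the variables $U_t$.

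*Selected global experts.* Take a $K$-state skeleton $G$ of $A$, a state $v$ of $G$, a letter $a$, and a passing vector $b$ on the states of $G$. Select the corresponding global expert, with $u$ within $2^{-K}$ of $\theta(\delta(v,a))$. By Lemma 3 and (1), the number of indices $(G,v,a,b)$ is at most
$$n2^{\sigma K}\cdot K\sigma\cdot2^K\ \le\ 2^{(\sigma+3)K}\ =\ T_0/\ell .$$

*Selected local experts.* In each block that contains a slow step, let $i$ be the first step and $h$ the last slow step. The true walk on $[i,h]$ has at most $K$ distinct states. For each state $v$ of its skeleton, select the corresponding local expert with this $h$ and with $u$ within $2^{-K}$ of $\theta(v)$. Exactly one of these is awake at each $t\in[i,h]$, namely the one with $v=q_t$. At most $KT_0/\ell$ local experts are selected in all.

*Uncovered steps.* Call a step *covered* if a selected expert is awake at it. Every slow step is covered. For a fast step $t$, choose the largest $i$ such that the true walk on $[i,t-1]$ has exactly $K$ distinct states. If this walk passes, then $t$ is covered. By Lemma 4, the expected error on uncovered steps is at most
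$$T_0e^{-\eta^2K/2}\le\epsilon T_0/4 .$$

*Covered steps.* Condition on $\theta$ and on $y_1,\dots,y_{t-1}$. This fixes the selected experts, the awake experts and $\hat y_t$. The conditional expectation of $(\hat y_t-y_t)^2-(u-y_t)^2$ is
$$(\hat y_t-\theta(q_t))^2-(u-\theta(q_t))^2 .$$
Sum Lemma 5 over the selected family and take expectations. Since the error at each step is nonnegative, the expected error on covered steps is at most
$$\frac{(K+1)T_0}{\ell}\cdot4\ln(2E)\ +\ \mathbb E\sum_{e\text{ selected}}\ \sum_{t:\ e\text{ awake}}(u_e-\theta(q_t))^2. \tag{2}$$
The first term is at most $\epsilon T_0/4$ by (1) and the choice of $\ell$.

To bound the second term, suppose that the global expert with index $(G,v,a,b)$ is awake at $t$, with starting time $i$. Then the walk on $[i,t-1]$ from the root $p$ of $G$ has skeleton exactly $G$, ends in $v$, and passes. Given the run, the triple $(t,i,p)$ determines $(G,v,a,b)$, and there are at most $T_0\ell n$ such triples.

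If this walk is not stray, then $\delta(v,a)=q_t$ and the summand is at most $4^{-K}$. The same bound holds for each of the at most $T_0$ summands from local experts. Together these contribute at most $T_0(n\ell+1)4^{-K}\le\epsilon T_0/4$.

Every remaining summand is at most $1$ and comes from a passing stray walk with $K$ states. By Lemma 4 and (1), their expected number is at most $3T_0n\ell e^{-\eta^2K/18}\le\epsilon T_0/4$.

The four contributions add up to at most $\epsilon T_0$. ∎

For constant $\eta$, choosing $\epsilon=T^{-\alpha}$ with a small constant $\alpha>0$ gives expected error $n^{O(1)}T^{1-\alpha}$. The usual online-to-batch conversion gives a result for samples of several runs.

**Corollary 7.** Let $\theta$ be Boolean and $\eta$-perturbed, with $\eta$ constant. Let $\mathcal D$ be any distribution on strings of length at most $L$, fixed before $\theta$ is drawn. From $(nL/\epsilon)^{O(1)}$ strings drawn from $\mathcal D$ with all prefixes labeled, one can compute a hypothesis that labels every prefix of a fresh string correctly with overall probability at least $1-\epsilon$. Learning and evaluation take time $(nL/\epsilon)^{O(\log\log(nL/\epsilon))}$.

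*Proof.* Add a letter that sends every state to $q_0$, and use it to join $R$ examples into one string. This string is independent of $\theta$. Apply Theorem 6 with accuracy $\epsilon/(8L+8)$. For a polynomial $R$, the rounded predictions make at most $\epsilon R$ mistakes in expectation.

Return the configuration of the predictor just before a uniformly chosen example. To label a fresh string, continue from this configuration, feeding the rounded predictions back as labels. The result is wrong only if the predictor would make a mistake on this string when fed the true labels. That has probability at most $\epsilon$. ∎

### 4.3. Polynomial time for almost all transition structures

For constant $\eta$, the only superpolynomial factor in Theorem 6 is $|\mathcal S|$. Small subgraphs of a typical structure have few cycles, so a much shorter list suffices for them.

**Theorem 8.** For all but an $n^{-3/2}$ fraction of the transition functions on $n$ states, the error bound of Theorem 6 is achieved in time $2^{O(K)}$ per step whenever $K\le\sqrt n$. For constant $\eta$, this time is $(n/\epsilon)^{O(1)}$. The input string remains arbitrary and may depend on the transition function.

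*Proof.* Choose $\delta$ uniformly. For $s\le\sqrt n$, let $r_s=\lceil4+(2\sigma+4)s/\log n\rceil$. The probability that some set of $s$ states spans at least $s+r_s$ transitions is at most
$$\binom ns2^{\sigma s}\Big(\frac sn\Big)^{s+r_s}\le2^{(\sigma+2)s}\,n^{-r_s/2}\le n^{-2}.$$
With probability at least $1-n^{-3/2}$, this happens for no such $s$. Every skeleton of $A$ with at most $K$ states is then a rooted spanning tree together with at most $r_K$ further transitions.

The breadth-first encoding lists all these trees, up to isomorphism, in time $2^{O(K)}$. The further transitions can be chosen in at most $(\sigma K^2+1)^{r_K}$ ways, which is $2^{O(K)}$ because $K\le\sqrt n$. We use the resulting list as $\mathcal S$. ∎

## 5. Hardness of learning perturbed machines in less time

This section shows that the exponent in Theorem 6 is optimal, even for binary inputs and uniformly random Boolean outputs. The reason is that a part with $k$ states receives prescribed outputs with probability $2^{-k}$, while its transitions can store $k\log k$ secret bits.

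**Assumption.** There are a constant $c>0$ and functions $F\colon\{0,1\}^N\times\{0,1\}^N\to\{0,1\}$ in $\mathrm{NC}^1$ with the following property for all large $N$. For a uniform key $\kappa$ and independent uniform points $z$, no circuit of size $2^{cN}$ distinguishes examples $(z,F(\kappa,z))$ from examples with independent uniform labels with advantage $1/10$.

Such a family is an exponentially secure weak pseudorandom function. See Boneh et al. (2018) for candidates.

We use the theorem of Barrington (1989). It converts a circuit of logarithmic depth into a polynomially long list of instructions. Each instruction reads one input bit and accordingly selects one of two permutations of five points. The product of the selected permutations is a fixed $5$-cycle if the circuit accepts, and the identity otherwise.

**Lemma 9.** For each key $\kappa$ there is a transition graph over $\{0,1\}$ with $h=O(N/\log N)$ states, including a start state and two final states $f_0,f_1$. The state set does not depend on $\kappa$. From $z$ alone, one can efficiently compute a word $w(z)$ of length at most $\Lambda=N^{O(1)}$ that leads from the start state to $f_{F(\kappa,z)}$ without meeting a final state earlier.

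*Proof.* Let $k$ be the least power of two with $k\log k\ge N$, and store $\kappa$ in the bits of a table $\phi\colon[0,k-1]\to[0,k-1]$. Use states $u_a,v_a$ for $a\in[0,k-1]$ and states $d_0,d_1$, with transitions
$$u_a\xrightarrow{0}u_{(a+1)\bmod k},\qquad u_a\xrightarrow{1}v_{\phi(a)},\qquad v_a\xrightarrow{0}v_{\lfloor a/2\rfloor},\qquad v_a\xrightarrow{1}d_{a\bmod2}.$$
The word $0^a10^j1$ leads from $u_0$ to $d_\beta$, where $\beta$ is bit $j$ of $\phi(a)$.

Pair all these states with a register in $[1,5]$, and start at $u_0$ with register value $1$. From $d_\beta$, a tree of constant depth reads the code of two permutations $\pi_0,\pi_1$ and a flag. It applies $\pi_\beta$ to the register. If the flag is off, it returns to $u_0$. If the flag is on, it enters $f_0$ when the register equals $1$, and $f_1$ otherwise.

Let $w(z)$ encode Barrington's instructions for $\kappa\mapsto F(\kappa,z)$, with the flag on only in the last instruction. ∎

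**Theorem 10.** Under the Assumption, there is no predictor with the following properties for a bound $B=(n/\epsilon)^{o(\log\log(n/\epsilon))}$. It uses time $B$ per step. For every $n$-state structure over $\{0,1\}$ and every input of length $T$, it makes at most $\epsilon T+B$ mistakes with probability at least $1/2$ over uniformly random Boolean outputs.

*Proof.* Take $J=2^{h+3}$ copies of the graph in Lemma 9, with independent uniform keys. A binary tree leads from the initial state to their start states, and every final state leads back to the initial state. The structure has $n=2^{\Theta(h)}$ states. Set
$$\epsilon=\frac1{10J(\Lambda+h+4)}.$$
Then $n/\epsilon=2^{\Theta(h)}$ and $B=2^{o(h\log h)}=2^{o(N)}$. We may assume that $B$ is an integer with $B\ge N$.

The input visits each copy $R=10B$ times. A visit consists of the address of the copy, the word $w(z)$ for a fresh uniform $z$, and one more letter. Thus $T\le JR(\Lambda+h+4)$, and $\epsilon T+B\le R/5$.

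Call a copy *silent* if $f_1$ has output $1$ and all its other states have output $0$. With probability at least $1-e^{-8}$, some copy is silent. The outputs inside a silent copy reveal only the values $F(\kappa,z)$.

Given $R$ labeled examples, a distinguisher draws the outputs of all states and rejects if no copy is silent. Otherwise it uses the examples for the visits to the first silent copy, and chooses the keys and points for all other copies itself. It can then write down the whole run. It runs the predictor with its time limit enforced, and accepts if at most $R/5$ of the given labels are mispredicted.

If the labels come from $F$, the structure and the input are independent of the uniformly random outputs. The distinguisher therefore accepts with probability at least $1/2-e^{-8}$. If the labels are random, each is mispredicted with probability $1/2$ given the past, so it accepts with probability $e^{-\Omega(R)}$. It can be implemented by a circuit of size $B^{O(1)}2^{O(h)}=2^{o(N)}$, contradicting the Assumption. ∎

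A single copy, with $n=h$ and $\epsilon=1/(10\Lambda+10)$, shows why both ingredients of our model are needed. Without perturbation, the adversary makes the copy silent, and the same distinguisher forces $B=2^{\Omega(N)}=n^{\Omega(n)}$. Suppose instead that the outputs are uniformly random, but only the prefixes ending in $f_0$ or $f_1$ are labeled. These two states have outputs $0$ and $1$ with probability $1/4$, so the same lower bound holds for predictors with success probability $0.9$.

## 6. Conclusion and future work

We have shown that a small random perturbation of binary outputs makes every finite-state machine predictable along every fixed input string. Polynomially much data suffices. Under the Assumption, the time needed for inverse polynomial error is $n^{\Theta(\log\log n)}$, compared with $n^{\Omega(n)}$ in the worst case.

The main remaining question is whether the learner can always return a DFA. That is, can a consistent DFA with $n^{O(1)}T^{1-\alpha}$ states be found in comparable time when short cycles are present? Our predictor follows many skeletons at once, and we do not know how to combine them into a small deterministic machine. It would also be useful to learn how much feedback from the outputs to the input can be allowed, since Lemma 4 relies on the walks being fixed before the perturbation.
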